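\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}

\title{How Wide Is a Pond? Inside Rank and Outside Status with Many Capacity-Constrained Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\small
Agents with private ability choose a group and then an effort in it. Outsiders judge them by the mean ability of the group, its prestige, and peers judge them by their rank in it. We solve this game for a continuum of groups with equal, binding capacities, when payoffs are linear in effort and in both kinds of status, and ability has a log-concave density on a bounded interval. For every bounded distribution of material benefits across groups, the stable equilibrium is unique in distribution. If groups are identical, it has a closed form, and every group enrolls an ability interval of the same width: the weight on inside status divided by the weight on outside status, or the whole ability range if that is smaller. If instead benefits are atomless given initial prestige, then prestige converges across cohorts to the stable equilibrium, and history is forgotten. For densities bounded away from zero, all stable equilibria with finitely many groups approach the continuum solution as the number of groups grows. Uniqueness fails for some truncation of every smooth positive density that is not log-concave.}
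\end{abstract}

\newpage
\section{Introduction}
A country has hundreds of colleges, each with a limited number of seats. They differ in prestige, and yet their students overlap: the best students of a modest college are abler than the weakest students of a famous one. Firms, clubs and neighborhoods show the same pattern. A familiar explanation is that people value both ``outside status'', which comes from the name of the group, and ``inside status'', which comes from their standing among its members. What hierarchy do these two motives produce? How much do groups overlap? Does a group owe its place to its resources or to its history?

In this paper we answer these questions in a two stage game based on Hamada (2020). Agents first choose a group, which everybody observes, and then an effort, which only their peers observe. Hamada studies two groups of unlimited size that are separated by a cutoff, and leaves many groups and capacity constraints for further work. We introduce both, and we place no restriction on who joins which group. Our specification differs from his in two further ways. Effort is continuous with a linear cost, and inside status is perceived rank in the group instead of perceived distance from its mean.

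Let $\mu_I$ and $\mu_O$ be the weights on inside and outside status. Call an equilibrium stable if, to first order, a shock to one group's prestige is not amplified by the next cohort. With a continuum of groups and a log-concave ability density $f$ on $[0,1]$, we obtain three main results.

First, the stable equilibrium is unique in distribution, and groups with greater material benefits have greater prestige (Proposition \ref{p:unique}). Second, if groups are identical and $w=\mu_I/\mu_O<1$, then each group enrolls an interval $[\hat\theta,\hat\theta+w]$ of abilities, and the share of groups whose lowest ability is at most $\theta$ is
\[
\frac{f(\theta)+f(\theta-w)+f(\theta-2w)+\cdots}{\cdots+f(\theta+w)+f(\theta)+f(\theta-w)+\cdots}
\]
(Proposition \ref{p:width}). Thus the width of a group is the same at the top and at the bottom of the hierarchy, and it depends neither on $f$ nor on costs. Third, if benefits are atomless given initial prestige, then almost every group's prestige converges to its level in the stable equilibrium (Proposition \ref{p:dyn}). Arbitrarily small differences in benefits eventually overturn any initial ranking.

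We then show that these equilibria describe economies with a large finite number of groups when $f$ is bounded away from zero, and that log-concavity cannot be dropped (Propositions \ref{p:finite} and \ref{p:sharp}). For identical groups with $w<1$ there are two further consequences. To first order in $\mu_I$, inside status adds nothing to total effort and only moves effort from before entry to after it (Proposition \ref{p:effort}). And if spending on status is a transfer and willingness to pay is affine in ability, groups are exactly twice as wide as is efficient (Proposition \ref{p:welfare}).

In psychology, the cost of being a small fish in a big pond is documented by Marsh (1987). In economics, the choice of a pond goes back to Frank (1985), and Hamada's two audiences build on the honor--stigma model of B\'enabou and Tirole (2006). The closest work is Damiano, Li and Suen (2010), whose analysis centers on two organizations. Their agents value rank and mean quality, as ours do. They find overlapping intervals, select equilibria by stability, support them by bids for positions, and show that there is too little segregation. The reduced form of our game is their sorting problem with many organizations, and those ideas are theirs. With two organizations the equilibrium is described by one number, the quality gap. Here the unknown is a distribution. To our knowledge its uniqueness, the constant width, the closed form and the global convergence are new. Related tradeoffs appear in the choice between two contests (Morgan, Sisak and V\'ardy (2018)), in the provision of groups to status seekers (Staab (2024)), and in teams of two (Gola (2024)). Kolotilin and Wolitzky (2026) study competitive many-to-one matching in which, unlike here, equilibrium is efficient.

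Our method has antecedents outside this literature. The key step, Lemma \ref{l:max}, is a nonlinear analogue of the maximum principle of potential theory (Frostman (1935)). We combine it with a potential built from optimal transport duality (Villani (2003)), for which the adjustment of prestige works like the algorithm of Lloyd (1982). The idea that dispersion keeps such a process away from non-optimal rest points appears in Chizat and Bach (2018). All the facts that we need about these objects are proved below.

Section 2 presents the model, the equilibrium analysis and comparative statics. Section 3 gives applications, and Section 4 concludes. Proofs are in the appendices.

\section{The Model}
There is a unit mass of agents. Each has a private type $\theta\in[0,1]$ with distribution $F$, mean $\overline\theta$ and quantile function $Q=F^{-1}$. The density $f$ is positive on $(0,1)$, and we set $f=0$ outside $[0,1]$. We call $f$ log-concave if $\log f$ is concave on $(0,1)$. Uniform, truncated normal and truncated exponential densities are examples.

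There is a unit mass of groups with equal capacities, and total capacity equals the population. Group $g$ gives its members a material benefit $v_g$. We write
\[
q_g=\frac{v_g}{\mu_O},\qquad w=\frac{\mu_I}{\mu_O},
\]
where $\mu_I,\mu_O>0$, and we assume that the distribution $\nu$ of $q_g$ is supported in a compact interval $K$. Formally, a group is a pair $(q,i)$, where $i$ is an independent uniform label. Groups are \emph{identical} if $\nu$ is a point mass, which we then normalize to $q=0$.

To enter group $g$ an agent must meet a requirement $e_g\ge0$, such as preparation for an examination. Requirements adjust so that every group is exactly filled. The game proceeds as follows.
\begin{itemize}
\item[] \textbf{Stage 1.} Each agent learns her type, chooses a group $g$ and spends $e_g$. Outsiders observe $g$ and assign her the \emph{prestige} $m_g=\E[\theta\,|\,g]$.
\item[] \textbf{Stage 2.} Each agent chooses an effort $a\ge0$. Her peers observe it and assign her the \emph{rank} $r_g(a)$, the share of members with a lower effort plus half the share with the same effort.
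\end{itemize}
Her payoff is
\begin{equation}\label{payoff}
v_g-k(\theta)(e_g+a)+\mu_O\{m_g-\overline\theta\}+\mu_I\{r_g(a)-\tfrac12\},
\end{equation}
where the unit cost $k$ is positive, continuous and strictly decreasing on $[0,1]$.

Given a measurable assignment $g\mapsto m_g$, a \emph{sorting} consists of requirements and a joint distribution of $(\theta,g,a)$ such that $\theta$ has distribution $F$, every group is exactly filled, and almost every agent maximizes (\ref{payoff}). Only differences in requirements matter, so we normalize their essential infimum to zero. An \emph{equilibrium} is a sorting in which $m_g=\E[\theta\,|\,g]$. Null sets of agents and of groups are ignored throughout. We shall see that effort is strictly increasing in type within each group. Hence $r_g(a)$ is also the Bayesian inference of peers about the agent's rank in ability.

\subsection{Equilibrium Analysis}
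\subsubsection{Optimal action and group choice}
Call $x_g=q_g+m_g$ the \emph{appeal} of group $g$. Up to a constant, the seat of rank $r$ in this group is worth $\mu_O(x_g+wr)$. So the group offers seat values that are uniform on $[x_g,x_g+w]$. Let $\rho$ be the distribution of appeal, $P$ its distribution function, and $x_-$ and $x_+$ the least and greatest points of its support. Define
\begin{equation}\label{defs}
H(y)=\frac1w\int_{y-w}^{y}P(s)\,ds,\qquad T(y)=Q(H(y)),\qquad \Psi(x)=\int_0^1T(x+wr)\,dr .
\end{equation}
Here $H$ is the distribution function of seat values in the economy, and $T(y)$ is the type at the same quantile as the seat $y$. Both are continuous and nondecreasing on $\R$. Finally let
\[
Z(y)=\mu_O\int_{x_-}^{y}\frac{ds}{k(T(s))}.
\]

\begin{lemm}[Sorting for given prestige]\label{l:sort}
Every bounded prestige assignment has a unique sorting. In it $e_g=Z(x_g)$, and the member of rank $r$ in group $g$ has type $T(x_g+wr)$ and effort $Z(x_g+wr)-Z(x_g)$. Type and effort are strictly increasing in $r$.
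\end{lemm}
\begin{proof}
See Appendix A.
\end{proof}

This is the usual assortative outcome of a large contest (Olszewski and Siegel (2016)). The difficulty is that the prizes depend on who wins them.

\subsubsection{Equilibrium prestige}
By Lemma \ref{l:sort}, a prestige assignment is an equilibrium if and only if
\begin{equation}\label{fix}
m_g=\Psi(q_g+m_g)\quad\text{for almost every }g.
\end{equation}
The function $\Psi$, and hence the composition, requirement and efforts of each kind of group, depend only on the joint distribution $\pi$ of $(q_g,m_g)$. We therefore identify an equilibrium with $\pi$. Uniqueness always refers to $\pi$, and convergence of distributions is weak convergence.

Group $g$ enrolls the interval of types $[T(x_g),T(x_g+w)]$. Its \emph{width} is $D(x_g)$, where
\begin{equation}\label{mult}
D(x)=T(x+w)-T(x),\qquad\text{so that}\qquad \Psi'(x)=\frac{D(x)}{w}.
\end{equation}
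To interpret (\ref{mult}), raise the prestige of one group by a small $\varepsilon$. The group replaces the weakest share $\varepsilon/w$ of its members with agents just above its strongest. Its mean type therefore rises by about $\varepsilon/w$ times its width.

We call an equilibrium \emph{stable} if $\Psi'(x_g)\le1$ for almost every $g$. This is a weak requirement, since it concerns only small shocks to a single group. Some such requirement is needed: with identical groups, it is always an equilibrium for every group to be a copy of the population.

Stability restricts $D$ only at levels of appeal that some group has. The next lemma extends the restriction to all other levels.

\begin{lemm}[Maximum principle]\label{l:max}
Let $f$ be log-concave, let $\rho$ be any distribution with compact support, and let $c>0$. If $D\le c$ on $\supp\rho$, then $D\le c$ on $\R$.
\end{lemm}
\begin{proof}
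See Appendix A.
\end{proof}

In words, a newcomer with any level of appeal would be no wider than the widest existing group. This turns local stability into a global property.

\begin{prop}[Existence and Uniqueness]\label{p:unique}
A stable equilibrium exists. If $f$ is log-concave, then it is unique, and
\begin{itemize}
\item[$(i)$] a group with a strictly greater benefit has strictly greater prestige;
\item[$(ii)$] the equilibrium depends continuously on the distribution $\nu$ on $K$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

For identical groups we can solve for this equilibrium. Define the $w$-periodic function
\[
f_w(\theta)=\sum_{j\in\Z}f(\theta+jw),
\]
which integrates to one over every interval of length $w$.

\begin{prop}[Constant Width]\label{p:width}
Let $f$ be log-concave and groups be identical. If $w\ge1$, every group has type distribution $F$ in the stable equilibrium. If $w<1$, then in the stable equilibrium
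\begin{itemize}
\item[$(i)$] every group $g$ enrolls an interval $[\hat\theta_g,\hat\theta_g+w]$ of width exactly $\mu_I/\mu_O$;
\item[$(ii)$] the density of types in group $g$ is $f_w$ on this interval;
\item[$(iii)$] the distribution function of the cutoff $\hat\theta_g$ across groups is
\begin{equation}\label{floors}
G(\theta)=\frac{\sum_{j\ge0}f(\theta-jw)}{f_w(\theta)}\quad\text{for almost every }\theta.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

The reason for $(i)$ is short. The prestige levels of the lowest and highest groups are both fixed points of $\Psi$, so the average slope of $\Psi$ between them is one. By Lemma \ref{l:max} the slope never exceeds one. Hence it equals one throughout, and (\ref{mult}) gives the width. Every group is thus on the margin of stability: a small shock to the prestige of a group in the interior of the hierarchy neither grows nor fades.

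Consider the uniform density with $w<1$, and let $N=\lfloor1/w\rfloor$. Then (\ref{floors}) is a step function, so a continuum of identical groups forms finitely many tiers. If $1/w$ is an integer, there are $N$ tiers of equal size that do not overlap. Otherwise there are exactly $2N$ tiers. For $j=0,\dots,N-1$, each of the cutoffs $jw$ and $1-w-jw$ is used by a share $(N-j)/(N(N+1))$ of the groups. Table \ref{tab} gives an example.

\begin{table}[h]
\begin{center}
\begin{tabular}{lcccc}
\hline
Types enrolled & $[0,0.4]$ & $[0.2,0.6]$ & $[0.4,0.8]$ & $[0.6,1]$\\
Share of groups & $1/3$ & $1/6$ & $1/6$ & $1/3$\\
Prestige & $0.18$ & $0.42$ & $0.58$ & $0.82$\\
\hline
\end{tabular}
\caption{The stable equilibrium for uniform types and $\mu_I/\mu_O=0.4$}\label{tab}
\end{center}
\end{table}

\subsubsection{Adjustment across cohorts}
Suppose that a new cohort arrives in each period, and that outsiders judge a group by its previous cohort. Starting from any $m^0_g\in[0,1]$, Lemma \ref{l:sort} gives
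\begin{equation}\label{dyn}
m_g^{t+1}=\Psi_t(q_g+m_g^t),
\end{equation}
where $\Psi_t$ is computed from the distribution $\pi_t$ of $(q_g,m^t_g)$.

\begin{prop}[Global Convergence]\label{p:dyn}
Let $f$ be log-concave and let $\pi^*$ be the stable equilibrium.
\begin{itemize}
\item[$(i)$] If $\pi_0$ is close enough to $\pi^*$, then $\pi_t$ stays forever in any given neighborhood of $\pi^*$.
\item[$(ii)$] Suppose that the conditional distribution of $q_g$ given $m_g^0$ is atomless. Then $\pi_t\to\pi^*$, and for almost every group, $m_g^t$ converges to a limit that depends on $q_g$ but not on the initial prestige of any group.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Part $(i)$ says that the equilibrium withstands small shocks to all groups at once. The condition in $(ii)$ holds whenever benefits contain an independent, continuously distributed component, however small. If this component is the only difference in benefits and it is small, then by Proposition \ref{p:unique}$(ii)$ the limit is close to the hierarchy of Proposition \ref{p:width}. Some condition is needed, because a process that starts at an unstable equilibrium stays there.

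\subsubsection{The role of the assumptions}
First let there be $n$ groups, each with capacity $1/n$. Lemma \ref{l:sort} and (\ref{fix}) are unchanged, but now a single group affects $H$. We call an equilibrium stable if the Jacobian of the map (\ref{dyn}) on $\R^n$, including this effect, has no eigenvalue of modulus greater than one.

\begin{prop}[Finitely Many Groups]\label{p:finite}
Let $f$ be log-concave and continuous on $[0,1]$, with minimum $f_0>0$. For every $n$ and all benefits, a stable equilibrium exists. Moreover:
\begin{itemize}
\item[$(i)$] In every stable equilibrium, all widths are at most $w+1/(nf_0)$.
\item[$(ii)$] If the distributions of $q_g$ on $K$ converge to $\nu$ as $n\to\infty$, then every sequence of stable equilibria converges to the stable equilibrium of the continuum economy.
\item[$(iii)$] If groups are identical and $w<1$, then in every stable equilibrium all widths are within $4/(f_0\sqrt{wn})$ of $w$.
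\end{itemize}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Next, the model can be stated on any compact interval of types, and log-concavity is preserved by truncation. The following result shows that, among smooth positive densities, log-concavity is exactly the condition for uniqueness to hold for all truncations and all weights.

\begin{prop}[Necessity of Log-concavity]\label{p:sharp}
Let $f$ be twice continuously differentiable on $(0,1)$ and not log-concave. Then there are $w>0$ and a truncation of $f$ to a subinterval for which identical groups have a continuum of stable equilibria, in which all widths are strictly less than $w$.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

Finally, suppose that Hamada's form of inside status, $\mu_C\{\E[\theta\,|\,a,g]-m_g\}$ with $0\le\mu_C<\mu_O$, is added to (\ref{payoff}). Our allocations remain equilibria once $\mu_O$ is replaced by $\mu_O-\mu_C$ in the definitions of $q_g$ and $w$.\footnote{Put $S(y)=\mu_CT(y)+(\mu_O-\mu_C)y$ and $Z(y)=\int_{x_-}^y dS(s)/k(T(s))$, and let peers attribute total spending $Z(y)$ to type $T(y)$. The existence part of the proof of Lemma \ref{l:sort} applies with $S(y)$ in place of $\mu_Oy$. We do not claim uniqueness in this variant, where other beliefs off the path are possible.} For identical groups the width $\min\{1,\mu_I/(\mu_O-\mu_C)\}$ vanishes with the weight $\mu_I$ on rank. So in these equilibria it is the concern for rank that sustains overlap.

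\subsection{Comparative Statics}
Throughout this subsection $f$ is log-concave, groups are initially identical, $w<1$, and we consider the stable equilibrium.

We start with the weight on inside status. As a benchmark, let
\[
z_0(\theta)=\mu_O\int_0^\theta\frac{ds}{k(s)}.
\]
This is the separating schedule of a signaling game with outside status alone and publicly observed spending (Riley (1979)).

\begin{prop}[Effort before and after Entry]\label{p:effort}
Whichever group she joins, type $\theta$ spends $e_g+a=z(\theta)$ in total, where
\[
z(\theta)=\mu_I\int_0^\theta\frac{f_w(s)}{k(s)}\,ds
\qquad\text{and}\qquad
|z(\theta)-z_0(\theta)|\le\frac{\mu_I^2\,\sup f}{2\mu_O\,k(\theta)}.
\]
If her rank is $r$, her effort after entry lies between $\mu_Ir/k(\hat\theta_g)$ and $\mu_Ir/k(\theta)$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

For fixed $\mu_O$, effort after entry is of first order in $\mu_I$, while the change in total spending is at most of second order. The difference is absorbed by lower entry requirements. For uniform types and integer $1/w$ the offset is exact, since $f_w=1/w$ almost everywhere.

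Next consider policies aimed at particular groups. Suppose that effort $a$ in group $g$ costs $\delta_gk(\theta)a$, with $\delta_g>0$. In terms of $\delta_ga$ the game is unchanged. A fall in $\delta_g$ therefore raises effort in group $g$ in inverse proportion, and has no effect on sorting or on any other group. This contrasts with the spillovers from effort costs in Hamada (2020).

A change in benefits works differently. Give an extra benefit $\varepsilon>0$ to a positive share of the groups. By Proposition \ref{p:unique}$(i)$, they rank above all the others in the new stable equilibrium, however small $\varepsilon$ is. By Proposition \ref{p:unique}$(ii)$, the distribution of prestige hardly changes when $\varepsilon$ is small. A small subsidy decides which groups are at the top and leaves the shape of the hierarchy almost intact.

\section{Applications}
\subsection{College Choice and Study Effort}
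Interpret $e_g$ as preparation for admission and $a$ as study in college. Under the assumptions of Proposition \ref{p:width}, the gap between a college's strongest and weakest students is the same at every level of selectivity. This holds in units of ability and not in percentiles: where ability is scarce, a college covers few percentiles. The common gap measures $\mu_I/\mu_O$, and no knowledge of the cost function is needed to read it off.

MacLeod and Urquiola (2015) show how the reputation of schools can encourage test preparation and discourage later study. Proposition \ref{p:effort} describes what happens if all colleges respond by giving some weight to class rank. Students study more in college, and colleges become more mixed. To first order, however, the gain in study equals the loss in preparation. At that order, the policy is useful only if effort in college is more productive than effort spent on admission.

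\subsection{Clubs and Efficient Segregation}
In a club, $e_g$ may be a membership fee and $a$ a donation that other members see. Suppose that these payments are transfers, and that the willingness to pay for status is $1/k(\theta)=\alpha+\beta\theta$ with $\alpha,\beta>0$. A planner assigns agents to seats $(g,r)$, where ranks are uniform in each group and $m_g=\E[\theta\,|\,g]$. Total surplus is
\begin{equation}\label{surplus}
\E\Big[(\alpha+\beta\theta)\big(v_g+\mu_O\{m_g-\overline\theta\}+\mu_I\{r-\tfrac12\}\big)\Big].
\end{equation}

\begin{prop}[Efficient Width]\label{p:welfare}
Let $f$ be log-concave. The assignment that maximizes $(\ref{surplus})$ is unique in distribution, and it is that of the stable equilibrium with $\mu_O$ doubled. In particular, if groups are identical and $w<1$, every efficient group has width $w/2$.
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

Damiano, Li and Suen (2010) found the direction of this distortion. With many identical groups we obtain its size, which is the same for all log-concave distributions.

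\section{Conclusion}
We have studied the tradeoff between rank inside a group and prestige outside it when groups are many and seats are limited. With linear status payoffs and log-concave ability, there is one stable hierarchy. Benefits determine the order of groups, and an atomless spread of benefits given initial prestige is enough to erase history. If groups are identical and $\mu_I<\mu_O$, the ratio of these two weights is the width of every group.

Our proofs use the facts that status is linear in rank and that the weights are common to all agents and groups. We do not know whether uniqueness survives when groups choose their own weight on rank. We have also not described the limits of (\ref{dyn}) from arbitrary initial conditions when groups are exactly identical.

\section*{Appendix A: Preliminary}

\begin{proof}[Proof of Lemma \ref{l:sort}]
\emph{Existence.} Draw $r$ uniformly and independently of $g$, and assign requirements, types and efforts as in the statement. The seat value $Y=x_g+wr$ has the continuous distribution function $H$, so $T(Y)$ has distribution $F$. Effort is strictly increasing in $r$ because $Z$ is, so the member with index $r$ has rank $r$.

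Consider any choice $(g,a)$, and let $y\ge x_g$ solve $Z(y)=e_g+a$. The resulting rank is $\min\{1,(y-x_g)/w\}$. Up to a constant, the payoff of type $\theta$ is therefore at most $\mu_Oy-k(\theta)Z(y)$, with equality if $y\le x_g+w$. The derivative of this bound is $\mu_O\{1-k(\theta)/k(T(y))\}$, which has the sign of $\theta-T(y)$. So the bound is maximized wherever $T(y)=\theta$, and the assigned choice is optimal.

Almost every $x_g$ lies in $\supp\rho$. For such a group, $P(y)-P(y-w)>0$ on $(x_g,x_g+w)$. Hence $H$ and $T$ are strictly increasing on $[x_g,x_g+w]$.

\emph{Uniqueness.} Take any sorting. The distribution of effort in a group has no atom, since an agent at an atom could gain a fixed amount of rank at an arbitrarily small cost. Hence $r=r_g(a)$ is uniform given $g$, and $Y=x_g+wr$ has distribution function $H$.

Write $z=e_g+a$. Let $(\theta,Y,z)$ and $(\tilde\theta,\tilde Y,\tilde z)$ belong to optimizing agents with $\theta>\tilde\theta$. Neither prefers the other's choice, so
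\begin{equation}\label{ic}
k(\theta)(z-\tilde z)\le\mu_O(Y-\tilde Y)\le k(\tilde\theta)(z-\tilde z).
\end{equation}
As $k(\theta)<k(\tilde\theta)$, this gives $z\ge\tilde z$ and $Y\ge\tilde Y$. Comparing an agent with all lower types and with all higher types, we get $H(Y)\ge F(\theta)$ and $1-H(Y)\ge1-F(\theta)$. Thus $\theta=T(Y)$.

By (\ref{ic}), $z-\tilde z$ lies between $\mu_O(Y-\tilde Y)/k(\tilde\theta)$ and $\mu_O(Y-\tilde Y)/k(\theta)$. So does $Z(Y)-Z(\tilde Y)$. These two quantities thus differ by at most $\mu_O(Y-\tilde Y)\{1/k(\theta)-1/k(\tilde\theta)\}$. Sum this bound along finer and finer chains of optimizing types. Since $1/k$ is uniformly continuous, $z-Z(Y)$ is a constant.

The essential infimum of effort in each group is zero. Otherwise members with rank near zero would gain by choosing $a=0$. Hence $e_g-Z(x_g)$ equals the same constant, which is zero by our normalization.
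\end{proof}

\begin{proof}[Proof of Lemma \ref{l:max}]
For $u\in[0,1]$ define
\[
\Gamma(u)=F(Q(u)+c)=F(c)+\int_0^u\frac{f(Q(s)+c)}{f(Q(s))}\,ds .
\]
By log-concavity, $f(\theta+c)/f(\theta)$ is nonincreasing for $0<\theta<1-c$, and it is zero for $\theta>1-c$. Hence $\Gamma$ is nondecreasing and concave. The inequality $D(x)\le c$ is equivalent to
\begin{equation}\label{gamma}
\Gamma(H(x))-H(x+w)\ge0 .
\end{equation}

Let $(x_1,x_2)$ be a bounded component of the complement of $\supp\rho$. On it $P$ equals a constant $p$. For almost every $x$ in this interval,
\[
H'(x)=\frac{p-P(x-w)}{w},\qquad H'(x+w)=\frac{P(x+w)-p}{w}.
\]
The first expression is nonincreasing in $x$ and the second is nondecreasing. So $H(x)$ is concave and $H(x+w)$ is convex on $[x_1,x_2]$. The left side of (\ref{gamma}) is therefore concave on $[x_1,x_2]$. It is nonnegative at both ends, which belong to $\supp\rho$, and so it is nonnegative in between.

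If $x\le x_-$, then $T(x)=0$ and $D(x)=T(x+w)\le D(x_-)$. If $x\ge x_+$, then $T(x+w)=1$ and $D(x)=1-T(x)\le D(x_+)$.
\end{proof}

We next construct a potential. Let $\Pi$ be the set of distributions of $(q,m)$ on $K\times[0,1]$, and let $\Pi(\nu)$ be the subset with first marginal $\nu$. Both sets are convex and compact. For $\pi\in\Pi$, let $Y=q+m+wr$ with $r$ uniform and independent, and define
\[
W(\pi)=\E[Y\,T(Y)]-\tfrac12\E[m^2],\qquad
L_\pi(q,m)=\int_0^1\varphi(q+m+wr)\,dr-\tfrac12m^2,
\]
where $T$ is computed from $\pi$ and $\varphi(y)=\int_0^yT(s)\,ds$. Note that
\begin{equation}\label{dL}
\frac{\partial L_\pi}{\partial m}=\Psi(q+m)-m,\qquad \frac{\partial^2L_\pi}{\partial m^2}=\Psi'(q+m)-1 .
\end{equation}

\begin{lemm}\label{l:pot}
The following hold for every $f$.
\begin{itemize}
\item[$(i)$] If $\pi_j\to\pi$ in $\Pi$, then the associated functions $T$, $\Psi$ and $D$ converge uniformly on $\R$, $L_{\pi_j}\to L_\pi$ uniformly on $K\times[0,1]$, and $W(\pi_j)\to W(\pi)$. In particular, a limit of equilibria is an equilibrium.
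\item[$(ii)$] If $\theta$ has distribution $F$ and any joint distribution with $Y$, then $\E[\theta Y]\le\E[T(Y)Y]$, with equality only if $\theta=T(Y)$ almost surely.
\item[$(iii)$] For all $\pi,\tilde\pi\in\Pi$,
\begin{equation}\label{super}
W(\tilde\pi)-W(\pi)\le\int L_\pi\,d(\tilde\pi-\pi),
\end{equation}
with equality only if $\pi$ and $\tilde\pi$ have the same distribution of appeal.
\end{itemize}
\end{lemm}
\begin{proof}
$(i)$ Let $U(s)=\min\{1,\max\{0,s\}\}$. Then $H_j(y)=\int U((y-q-m)/w)\,d\pi_j$ converges for each $y$. These functions are $1/w$-Lipschitz and equal $0$ or $1$ outside a fixed compact interval, so they converge uniformly. As $Q$ is uniformly continuous, $T_j\to T$ uniformly, and the other limits follow. In particular $\int(m-\Psi(q+m))^2d\pi$ is continuous in $\pi$, and it vanishes exactly at equilibria.

$(ii)$ The function $\varphi$ is convex with derivative $T$, and $T$ takes every value in $[0,1]$ on a compact interval. So $\varphi^*(\theta)=\max_y\{\theta y-\varphi(y)\}$ is bounded on $[0,1]$, and
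\begin{equation}\label{young}
\theta y\le\varphi(y)+\varphi^*(\theta),\quad\text{with equality if and only if }\theta=T(y).
\end{equation}
Take expectations, and use the fact that $\theta$ and $T(Y)$ both have distribution $F$.

$(iii)$ Mark objects computed from $\tilde\pi$ with a tilde. Applying (\ref{young}) to $(T(Y),Y)$ and to $(\tilde T(\tilde Y),\tilde Y)$ gives
\[
W(\pi)=\int L_\pi\,d\pi+\int\varphi^*dF,\qquad W(\tilde\pi)\le\int L_\pi\,d\tilde\pi+\int\varphi^*dF .
\]
This proves (\ref{super}). Equality requires $\tilde T(\tilde Y)=T(\tilde Y)$ almost surely. By continuity, $\tilde H=H$ on the support of $\tilde Y$. On a bounded gap of that support, $\tilde H$ is constant and the monotone function $H$ agrees with it at both ends. At the least and greatest points of the support, both functions equal $0$ and $1$ respectively. Hence $H=\tilde H$ everywhere. Finally, $H$ determines $P$, because $P(y)=w\sum_{j\ge0}H'(y-jw)$ almost everywhere.
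\end{proof}

\section*{Appendix B: Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition \ref{p:unique}]
\emph{Existence.} Let $\pi$ maximize the continuous function $W$ on $\Pi(\nu)$. Take $\tilde\pi\in\Pi(\nu)$ and put $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\tilde\pi$. By (\ref{super}) applied at $\pi_\varepsilon$,
\[
0\le W(\pi)-W(\pi_\varepsilon)\le\varepsilon\int L_{\pi_\varepsilon}\,d(\pi-\tilde\pi).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $\int L_\pi\,d\pi\ge\int L_\pi\,d\tilde\pi$. Choose $\tilde\pi$ so that $m$ is the largest maximizer of $L_\pi(q,\cdot)$ on $[0,1]$, which is a measurable function of $q$. It follows that $m$ maximizes $L_\pi(q,\cdot)$ on $[0,1]$ for $\pi$-almost every $(q,m)$. It then maximizes it on $\R$, since by (\ref{dL}) the derivative is positive for $m<0$ and negative for $m>1$. The first and second order conditions say that $\pi$ is a stable equilibrium.

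\emph{Uniqueness.} Let $f$ be log-concave and let $\pi$ be any stable equilibrium. We show that
\begin{equation}\label{uniq}
\pi\text{ is the only maximizer of }W\text{ on }\Pi(\nu).
\end{equation}
By stability and continuity, $D\le w$ on $\supp\rho$. By Lemma \ref{l:max}, $\Psi'\le1$ on $\R$. So $L_\pi$ is concave in $m$, and by (\ref{fix}) and (\ref{dL}), $m$ maximizes $L_\pi(q,\cdot)$ for $\pi$-almost every $(q,m)$. Hence for every $\tilde\pi\in\Pi(\nu)$,
\[
W(\tilde\pi)-W(\pi)\le\int L_\pi\,d(\tilde\pi-\pi)\le0 .
\]
Suppose that both inequalities are equalities. The first implies that $x=q+m$ has the same distribution under $\pi$ and $\tilde\pi$. The second implies that $m$ maximizes $L_\pi(q,\cdot)$, and so $m=\Psi(x)$, for $\tilde\pi$-almost every $(q,m)$. Under both distributions, therefore, $(q,m)=(x-\Psi(x),\Psi(x))$. Thus $\tilde\pi=\pi$. This proves (\ref{uniq}), and with it uniqueness.

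$(i)$ We have $q_g=x_g-\Psi(x_g)$, and $x-\Psi(x)$ is nondecreasing. So $q_g>q_h$ implies $x_g>x_h$. The function $\Psi$ is nondecreasing, and $\Psi'(x_g)>0$ because every group has positive width by Lemma \ref{l:sort}. Hence $m_g>m_h$.

$(ii)$ Let $\nu_j\to\nu$, and let $\pi_j$ be the stable equilibria. They satisfy $D_j\le w$ on $\R$. By Lemma \ref{l:pot}$(i)$, every limit point of $(\pi_j)$ is an equilibrium in $\Pi(\nu)$ with $D\le w$, so it is the stable one. Since $\Pi$ is compact, the sequence converges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:width}]
If all groups have the same prestige, each has type distribution $F$ and width one. With prestige $\overline\theta$ this is an equilibrium, and it is stable if and only if $w\ge1$. By uniqueness this settles the case $w\ge1$. It also shows that $x_-<x_+$ in the stable equilibrium when $w<1$, which we now assume.

$(i)$ By Lemma \ref{l:max}, $x-\Psi(x)$ is nondecreasing. It vanishes at $x_-$ and $x_+$, so it vanishes in between. By (\ref{mult}),
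\begin{equation}\label{per}
T(x+w)=T(x)+w\quad\text{for all }x\in[x_-,x_+].
\end{equation}
This proves $(i)$ with $\hat\theta_g=T(x_g)$.

$(ii)$ Let $J=[x_-,x_++w]$. We claim that
\begin{equation}\label{lattice}
H(y+jw)=F(T(y)+jw)\quad\text{for all }y\in J\text{ and }j\in\Z .
\end{equation}
If $y+jw\in J$, this follows by repeated use of (\ref{per}). The highest point of $J$ of the form $y+jw$ exceeds $x_+$, so $T$ is at least $T(x_+)=1-w$ there. For all larger $j$, both sides of (\ref{lattice}) therefore equal one. The lowest such point is below $x_-+w$, so $T$ is at most $T(x_-+w)=w$ there. For all smaller $j$, both sides equal zero. This proves the claim.

Put $\Lambda(\theta)=\int_0^\theta f_w=\sum_j\{F(\theta+jw)-F(jw)\}$. By (\ref{defs}), the sum $\sum_jH'(s+jw)$ telescopes to $1/w$ for almost every $s$. Using (\ref{lattice}) at $y$ and at $x_-$, where $T(x_-)=0$, we obtain
\begin{equation}\label{lambda}
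\Lambda(T(y))=\sum_{j}\{H(y+jw)-H(x_-+jw)\}=\frac{y-x_-}{w}\quad\text{for }y\in J.
\end{equation}
The member of rank $r$ in group $g$ has type $\theta=T(x_g+wr)$. By (\ref{lambda}), $r=\Lambda(\theta)-\Lambda(\hat\theta_g)$. This is the distribution function of types in the group, which proves $(ii)$.

$(iii)$ Adding up the members of all groups gives $f(\theta)=f_w(\theta)\{G(\theta)-G(\theta-w)\}$ for almost every $\theta\in\R$. Evaluate this at $\theta-jw$ and sum over $j\ge0$. As $f_w$ is periodic, the result is $\sum_{j\ge0}f(\theta-jw)=f_w(\theta)G(\theta)$. Since $w<1$, $f_w$ is positive, and (\ref{floors}) follows.
\end{proof}

\section*{Appendix C: Proofs of Propositions 3, 4 and 5}

\begin{proof}[Proof of Proposition \ref{p:dyn}]
Write $x^t=q+m^t$, $Y^t=x^t+wr$ and $\Delta^t=m^{t+1}-m^t$. The type $T_t(Y^t)$ has distribution $F$, and its mean in group $g$ is $m_g^{t+1}$. By Lemma \ref{l:pot}$(ii)$,
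\[
\E[T_{t+1}(Y^{t+1})Y^{t+1}]\ge\E[T_t(Y^t)Y^{t+1}]=\E[T_t(Y^t)Y^t]+\E[m^{t+1}\Delta^t].
\]
Therefore
\begin{equation}\label{ascent}
W(\pi_{t+1})-W(\pi_t)\ge\tfrac12\E[(\Delta^t)^2].
\end{equation}

$(i)$ Take an open neighborhood of $\pi^*$ in $\Pi(\nu)$. By (\ref{uniq}) and compactness, $W$ is at most some $W_0<W(\pi^*)$ outside it. The set $\{W>W_0\}$ is a smaller open neighborhood of $\pi^*$, and by (\ref{ascent}) the process never leaves this set.

$(ii)$ As $W$ is bounded, (\ref{ascent}) gives $\E[(\Delta^t)^2]\to0$. Let $\pi_t\to\pi$ along a subsequence. By Lemma \ref{l:pot}$(i)$, $\int(\Psi(q+m)-m)^2d\pi=0$, so $\pi$ is an equilibrium.

Suppose that $\pi$ is not stable. Then $\Psi'>1$ at some point of $\supp\rho$. By uniform convergence there is an open interval $J$ with $\rho(J)>0$ on which $\Psi_t(x)-x$ is nondecreasing, for all large $t$ in the subsequence. Fix such a $t$ and some $\varepsilon>0$.

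Consider groups $g$ and $h$ with $m_g^0=m_h^0$ and $q_g>q_h$. Since $x^{s+1}=q+\Psi_s(x^s)$ and every $\Psi_s$ is nondecreasing, induction gives $x_g^t>x_h^t$. If both appeals lie in $J$, then
\[
\Delta_g^t-\Delta_h^t=q_g-q_h+\{\Psi_t(x_g^t)-x_g^t\}-\{\Psi_t(x_h^t)-x_h^t\}\ge q_g-q_h .
\]
So, for each value of $m^0$, the groups with $x^t\in J$ and $|\Delta^t|\le\varepsilon$ have their $q$ in an interval of length $2\varepsilon$. Let $\eta(m^0,\varepsilon)$ be the supremum of the conditional probabilities, given $m^0$, of intervals of this length. Then
\[
\rho_t(J)\le\Pr(|\Delta^t|>\varepsilon)+\E[\eta(m^0,\varepsilon)].
\]
The first term tends to zero as $t\to\infty$. The second tends to zero as $\varepsilon\to0$, by dominated convergence, because an atomless distribution has a uniformly continuous distribution function. Since $J$ is open, $\rho(J)\le\liminf\rho_t(J)=0$ along the subsequence, a contradiction.

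Thus every limit point is stable and equals $\pi^*$. Hence $\pi_t\to\pi^*$, and $\Psi_t$ converges uniformly to the equilibrium function $\Psi$. For a given group, the bounded sequence $x^t$ satisfies $x^{t+1}=q+\Psi(x^t)+o(1)$. As $\Psi$ is continuous and nondecreasing, both $\limsup x^t$ and $\liminf x^t$ solve $x-\Psi(x)=q$. The left side is nondecreasing, so the solution is unique for all but countably many $q$. Our assumption implies that $\nu$ is atomless, so these exceptions form a null set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:finite}]
For $m\in\R^n$, the next prestige of group $g$ is
\[
B_g(m)=\int_0^1Q\Big(\frac1n\sum_{h=1}^nU\Big(r+\frac{x_g-x_h}{w}\Big)\Big)dr ,
\]
with $U$ as in the proof of Lemma \ref{l:pot}. Here $Q$ is continuously differentiable and $Q'\le1/f_0$. The integrand is Lipschitz in $m$, and at each $m$ it is continuously differentiable for all but finitely many $r$. By dominated convergence, $B$ is continuously differentiable. Put $I_g=[x_g,x_g+w]$ and
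\[
c_{gh}=\frac1{nw^2}\int_{I_g\cap I_h}Q'(H(y))\,dy\ \ge 0 .
\]
The Jacobian $M$ of $B$ has entries $M_{gh}=-c_{gh}$ for $h\ne g$ and $M_{gg}=\sum_{h\ne g}c_{gh}$. It is symmetric, and $\xi^\top M\xi=\sum_{g<h}c_{gh}(\xi_g-\xi_h)^2\ge0$. So an equilibrium is stable if and only if $I-M$ is positive semidefinite.

Let $C(m)=\E[Y\,T(Y)]$. The proof of Lemma \ref{l:pot}$(ii)$ applies to all $m\in\R^n$. Keeping the types in their seats while $m$ changes to $\tilde m$, we get
\[
C(\tilde m)\ge C(m)+\frac1n\sum_gB_g(m)(\tilde m_g-m_g).
\]
Exchanging $m$ and $\tilde m$ gives an upper bound of the same form. Since $B$ is continuous, $\nabla C=B/n$. This gradient is bounded, so $nC(m)-\frac12\sum_gm_g^2$ has a maximizer on $\R^n$. There $B(m)=m$ and $I-M$ is positive semidefinite. Hence a stable equilibrium exists.

$(i)$ For almost every $y$, $nwH'(y)$ is the number of intervals $I_h$ that contain $y$. Therefore
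\[
M_{gg}+c_{gg}=\sum_hc_{gh}=\frac1w\int_{I_g}Q'(H(y))H'(y)\,dy=\frac{D(x_g)}{w}.
\]
Stability gives $M_{gg}\le1$, and $c_{gg}\le1/(nwf_0)$. So $D(x_g)\le w+\varepsilon_n$, where $\varepsilon_n=1/(nf_0)$.

$(ii)$ By $(i)$ and Lemma \ref{l:max}, $D\le w+\varepsilon_n$ on $\R$. By Lemma \ref{l:pot}$(i)$, every limit point is a stable equilibrium of the continuum economy with marginal $\nu$. Uniqueness and compactness give convergence.

$(iii)$ Let $\ell=x_+-x_-\le1$. If $\ell=0$, every width is $1>w$, and the claim follows from $(i)$. Let $\ell>0$. Since $x_-$ and $x_+$ are fixed points of $\Psi$, the nonnegative function $u=w+\varepsilon_n-D$ has integral $\varepsilon_n\ell$ over $[x_-,x_+]$. The function $T$ is nondecreasing with Lipschitz constant $1/(wf_0)$, so $u$ has the same Lipschitz constant. Let $b$ be the maximum of $u$ on $[x_-,x_+]$. On one side of a maximizer there is a subinterval of length $\min\{\ell/2,\,bwf_0\}$ on which the average of $u$ is at least $b/2$. Hence
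\[
\frac b2\min\Big\{\frac\ell2,\;bwf_0\Big\}\le\varepsilon_n\ell,
\qquad\text{so}\qquad
b\le\max\Big\{\frac4{nf_0},\;\frac{\sqrt2}{f_0\sqrt{wn}}\Big\}\le\frac4{f_0\sqrt{wn}} .
\]
As $-b\le D(x_g)-w\le\varepsilon_n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
There are $c$ and $w>0$ such that $\log f$ is strictly convex on $[c-w,c+w]\subset(0,1)$. Then $f(\theta+w)/f(\theta)$ is strictly increasing on $[c-w,c]$. On this interval, the density proportional to $f(\theta+w)$ therefore has a strictly greater mean than the density proportional to $f(\theta)$. That is,
\[
\E[\theta\,|\,c\le\theta\le c+w]-\E[\theta\,|\,c-w\le\theta\le c]>w .
\]
Truncate $f$ to $[c-w+2\varepsilon,\,c+w-2\varepsilon]$, and cut this interval at any $\hat\theta\in[c-\varepsilon,c+\varepsilon]$. Both pieces are shorter than $w$. If $\varepsilon>0$ is small, their means $m_l<m_h$ still differ by more than $w$.

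Let $p$ be the mass of the lower piece in the truncated population. Give prestige $m_l$ to a share $p$ of the groups and $m_h$ to the rest. Since $m_l+w<m_h$, every seat of the first kind is worth less than every seat of the second. By Lemma \ref{l:sort}, each group then reproduces the type distribution of its piece. This is an equilibrium with all widths less than $w$, so it is stable. Different cutoffs give different shares $p$.
\end{proof}

\section*{Appendix D: Proofs of Propositions 6 and 7}

\begin{proof}[Proof of Proposition \ref{p:effort}]
By (\ref{lambda}), type $\theta$ holds a seat of value $y=x_-+w\Lambda(\theta)$. She spends $Z(y)$, and a change of variables gives the formula for $z(\theta)$. Her effort after entry is $\mu_O\int_{x_g}^{x_g+wr}ds/k(T(s))$, where $\hat\theta_g\le T(s)\le\theta$. This gives the last statement.

Each set $\{f>u\}$ is an interval, up to the points $0$ and $1$. An interval of length $\ell$ contains between $\ell/w-1$ and $\ell/w+1$ points of the form $\theta+jw$. Integrating over $0<u<\sup f$ gives $|wf_w-1|\le w\sup f$ almost everywhere. So the function $\psi(\theta)=w\Lambda(\theta)-\theta$ has Lipschitz constant $w\sup f$. It also has period $w$ and $\psi(0)=0$. Any two of its values thus differ by at most $\frac12w^2\sup f$. Integration by parts gives
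\[
\frac{z(\theta)-z_0(\theta)}{\mu_O}=\int_0^\theta\frac{\psi'(s)}{k(s)}\,ds
=\frac{\psi(\theta)}{k(0)}+\int_0^\theta\{\psi(\theta)-\psi(s)\}\,d\Big(\frac1{k(s)}\Big).
\]
Since $1/k$ is increasing, the absolute value of the right side is at most $w^2\sup f/(2k(\theta))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:welfare}]
The means of $\theta$, $v_g$, $m_g$ and $r$ do not depend on the assignment. So (\ref{surplus}) equals a constant plus $\beta\mu_O\E[\theta(q_g+m_g+wr)]$. Since $\E[\theta m_g]=\E[m_g^2]$,
\[
\tfrac12\E[\theta(q_g+m_g+wr)]=\E\Big[\theta\Big(\frac{q_g}2+m_g+\frac w2r\Big)\Big]-\tfrac12\E[m_g^2].
\]
Doubling $\mu_O$ replaces $(q_g,w)$ by $(q_g/2,w/2)$. By Lemma \ref{l:pot}$(ii)$, the right side is at most the potential $W$ of that economy, evaluated at the distribution of $(q_g/2,m_g)$. Equality holds exactly when types are assigned to seats as in Lemma \ref{l:sort}. By (\ref{uniq}), this potential is maximized only by the stable equilibrium of that economy. Its assignment is feasible for the planner and attains both bounds. The last statement follows from Proposition \ref{p:width}.
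\end{proof}

\section*{References}
\begin{description}
\item B\'enabou, R. and Tirole, J. 2006. ``Incentives and Prosocial Behavior.'' {\it American Economic Review}, 96: 1652--1678.
\item Chizat, L. and Bach, F. 2018. ``On the Global Convergence of Gradient Descent for Over-parameterized Models using Optimal Transport.'' {\it Advances in Neural Information Processing Systems}, 31.
\item Damiano, E., Li, H. and Suen, W. 2010. ``First in Village or Second in Rome?'' {\it International Economic Review}, 51: 263--288.
\item Frank, R. H. 1985. {\it Choosing the Right Pond: Human Behavior and the Quest for Status}. Oxford University Press.
\item Frostman, O. 1935. {\it Potentiel d'\'equilibre et capacit\'e des ensembles}. Thesis, Lund University.
\item Gola, P. 2024. ``The Pond Dilemma with Heterogeneous Relative Concerns.'' arXiv:2410.12566.
\item Hamada, T. 2020. ``Implications of the Tradeoff between Inside and Outside Social Status in Group Choice.'' arXiv:2008.10145.
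\item Kolotilin, A. and Wolitzky, A. 2026. ``Competitive Many-to-One Matching: Sorting vs.\ Equality.'' arXiv:2605.30879.
\item Lloyd, S. P. 1982. ``Least Squares Quantization in PCM.'' {\it IEEE Transactions on Information Theory}, 28: 129--137.
\item MacLeod, W. B. and Urquiola, M. 2015. ``Reputation and School Competition.'' {\it American Economic Review}, 105: 3471--3488.
\item Marsh, H. W. 1987. ``The Big-Fish-Little-Pond Effect on Academic Self-Concept.'' {\it Journal of Educational Psychology}, 79: 280--295.
\item Morgan, J., Sisak, D. and V\'ardy, F. 2018. ``The Ponds Dilemma.'' {\it Economic Journal}, 128: 1634--1682.
\item Olszewski, W. and Siegel, R. 2016. ``Large Contests.'' {\it Econometrica}, 84: 835--854.
\item Riley, J. G. 1979. ``Informational Equilibrium.'' {\it Econometrica}, 47: 331--359.
\item Staab, M. 2024. ``The Formation of Social Groups under Status Concern.'' {\it Journal of Economic Theory}, 222.
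\item Villani, C. 2003. {\it Topics in Optimal Transportation}. American Mathematical Society.
\end{description}

\end{document}
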